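# Learnability Is Undecidable for Ordinal Independence Axioms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Basu and Echenique showed that the sample size needed to learn a risk-neutral preference over acts is linear in the number $n$ of states under independence, and exponential under comonotonic independence. Under certainty independence, no sample size suffices once $n\ge3$. We ask how far this link between axioms and learnability extends. Call an independence axiom *ordinal* if, as in these three cases, its scope depends only on how the acts being mixed rank the states. Together with order, continuity and monotonicity, each such axiom defines a model. For every computable $\varphi:\mathbb N\to\mathbb N$ and all large $n$, we construct an ordinal axiom, symmetric in the states, whose model has VC dimension exactly $n-1+\varphi(n)$. Moreover, no algorithm that is given $n$ and the axiom can tell whether the model is expected utility or is not learnable at all. These constructions do not impose uncertainty aversion. Finally, if the model of an ordinal axiom strictly contains Choquet expected utility, then it is not learnable, even when uncertainty aversion is added.

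## 1 Introduction

We study how much data is needed to learn a preference that satisfies a restricted form of the independence axiom. An analyst sees an agent's choices from randomly drawn pairs of acts and wants to predict further choices. The number of observations she needs is governed by the VC dimension of her model.

Basu and Echenique [2018] bounded this dimension for expected utility, Choquet expected utility and max-min expected utility. They traced the differences between the three to the version of independence that each satisfies. Two questions arise. Can comonotonic independence be weakened without losing learnability? And is exponential growth the worst that a learnable independence axiom can produce?

We answer both for the class of axioms that their three examples suggest. In each example, whether independence applies to a mixture of two acts can be read from the two rankings of the states. We call any such axiom *ordinal*, and call it *anonymous* if it also ignores the names of the states. An ordinal axiom mentions no payoff levels or probabilities, and there are only finitely many of them on $n$ states.

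The answer to the first question is no. If an ordinal axiom admits all Choquet preferences and even one other preference, its model is not learnable.

The answer to the second is also no, and this is our main result. Every model in the class contains expected utility, and so has VC dimension at least $n-1$. Above that floor, anonymous ordinal axioms realize every computable function of $n$ exactly, for all large $n$. So no computable bound covers all the learnable models, and there is no gap between linear and exponential growth. Learnability itself is undecidable. Table 1 compares the results.

| Independence axiom | VC dimension | Source |
|---|---|---|
| Unrestricted | Linear | Basu and Echenique |
| Comonotonic | Exponential | Basu and Echenique |
| Mixtures with constants, $n\ge3$ | $+\infty$ | Basu and Echenique |
| Suitable anonymous ordinal axioms, large $n$ | $n-1+\varphi(n)$, for any computable $\varphi$ | Corollary 3 |
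| Any ordinal axiom whose model strictly contains Choquet | $+\infty$ | Theorem 2 |

*Table 1: Summary of results.*

The axioms we construct are counterexamples, and we do not propose them as descriptions of behavior. Each $n$ receives its own axiom. We do not settle whether the same range of dimensions occurs when uncertainty aversion is also imposed.

Particular ordinal axioms have been studied before. Examples are comonotonic independence [Schmeidler, 1989], cominimum additivity [Kajii et al., 2007] and anticomonotonic independence [Principi et al., 2025]. That literature gives representation theorems. Hüllermeier and Fallah Tehrani [2012] bound the VC dimension of Choquet classifiers, and Chase and Prasad [2019] do so for time preferences. We know of no earlier ordinal axiom whose model has finite but superexponential dimension.

Learnability is known to be undecidable when the hypothesis class is presented by a computer program [Caro, 2021, Sterkenburg, 2022]. Ben-David et al. [2019] prove a set-theoretic independence result for a different learning problem. Our input is only a finite table of pairs of rankings, and our task is to show that such a table can carry a computation. We borrow three ideas: the linear-algebra calculation of VC dimension [Wenocur and Dudley, 1981], the simulation of machines by piecewise linear maps [Koiran et al., 1994, Siegelmann and Sontag, 1995], and the planar crossover of circuit theory [McColl, 1981].

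## 2 Model

### 2.1 Preliminaries

Let $\Omega$ be a set of $n\ge2$ states and let $X=\mathbb R^\Omega$ be the set of acts. We identify real numbers with constant acts, write $\bar x$ for the average of the coordinates of $x$, and use the sup norm throughout. Let $\mathbb N=\{0,1,2,\dots\}$.

For a nonempty event $A\ne\Omega$, put
$$t_A(x)=\Big(\min_{\omega\in A}x(\omega)-\max_{\omega\notin A}x(\omega)\Big)^+ .$$
Call $A$ a *layer* of $x$ if $t_A(x)>0$. A *chain* is a family of nonempty proper events that is totally ordered by inclusion. The layers of $x$ form a chain, which records exactly how $x$ ranks the states, and
$$x=\min x+\sum_A t_A(x)1_A .$$
This is the only way to write $x$ as a constant plus a positive combination of the indicators of a chain. Let $X(\mathcal C)$ be the set of acts whose layers all belong to the chain $\mathcal C$.

Acts $x,y$ are *comonotonic* if no two states are ranked strictly and oppositely by them. Equivalently, their layers together form a chain. In that case $t_A(x+y)=t_A(x)+t_A(y)$ for every $A$.

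A *counter machine* has finitely many counters, initially zero, and a finite list of instructions, starting with the first. There are four kinds of instruction:

- increment a counter and jump to a specified instruction;
- test a counter, jumping to one instruction if it is zero, and otherwise decrementing it and jumping to another;
- print a mark and jump;
- halt.

Let $\operatorname{out}(M)$ be the number of marks that $M$ prints if it halts, and $+\infty$ if it does not halt. Counter machines compute all computable functions, and their halting problem is undecidable [Minsky, 1967].

### 2.2 Learning

A *model* $\mathcal P$ is a set of preferences on $X$. The analyst observes pairs $(x,y)$ drawn independently from an unknown full-support distribution, each labeled by whether $x\succsim y$. The model is *learnable* if some rule has the following property. For all $\epsilon,\delta>0$, once the sample is large enough, the rule returns with probability at least $1-\delta$ a relation that mislabels a new pair with probability at most $\epsilon$. The required sample size may not depend on the distribution or on $\succsim\ \in\mathcal P$.

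A list of pairs is *shattered* if each of its labelings is produced by a member of $\mathcal P$. The *VC dimension* $VC(\mathcal P)$ is the supremum of the lengths of shattered lists.

**Theorem 1** (Blumer et al. [1989], Ehrenfeucht et al. [1989], Hanneke [2016]). *Under the measurability condition of Section 4.1, a model is learnable if and only if its VC dimension $d$ is finite. For a model with at least three members and small $\epsilon,\delta$, the least sufficient sample size is then of order $(d+\log(1/\delta))/\epsilon$.*

### 2.3 Decisions under uncertainty

All preferences are assumed to be complete, transitive, non-trivial, continuous (contour sets are closed) and monotone ($x\ge y$ implies $x\succsim y$).

**Definition 1.** A symmetric relation $R$ on $X$ is *ordinal* if every act is related to every constant act, and whether $xRy$ holds depends only on the rankings of the states induced by $x$ and by $y$. It is *anonymous* if $xRy$ implies $(x\circ\pi)R(y\circ\pi)$ for every permutation $\pi$ of $\Omega$.

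An ordinal relation is specified by a finite table of pairs of rankings. It defines the following axiom.

(*$R$-Independence*) If $xRz$, $yRz$ and $\lambda\in(0,1)$, then
$$x\succsim y\iff\lambda x+(1-\lambda)z\succsim\lambda y+(1-\lambda)z .$$

Let $\mathcal P_R$ be the set of preferences that satisfy it. The familiar models arise as follows.

1. If all acts are related, $\mathcal P_R$ is the expected utility model $\mathcal P_{EU}$.
2. If $R$ is comonotonicity, $\mathcal P_R$ is the Choquet model $\mathcal P_{CEU}$ [Schmeidler, 1989]. Its members are represented by $\min x+\sum_A\nu(A)t_A(x)$, where $\nu$ is a capacity.
3. If two acts are related only when one is constant, the axiom is certainty independence. Adding *uncertainty aversion*, which requires a mixture of indifferent acts to be at least as good as either, gives the max-min model $\mathcal P_{MEU}$ [Gilboa and Schmeidler, 1989]. Its members are represented by the monotone, concave, positively homogeneous functions with $V(x+c)=V(x)+c$.

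## 3 Main result

**Theorem 2.**

1. *There are a polynomial $Q$ and an algorithm with the following property. Given a counter machine $M$ with $\ell$ instructions and an integer $n\ge Q(\ell)$, the algorithm returns an anonymous ordinal relation $R$ on $n$ states such that*
$$VC(\mathcal P_R)=n-1+\operatorname{out}(M).$$
*If $\operatorname{out}(M)=0$, then $\mathcal P_R=\mathcal P_{EU}$.*

2. *If $R$ is any ordinal relation with $\mathcal P_{CEU}\subsetneq\mathcal P_R$, then $VC(\mathcal P_R\cap\mathcal P_{MEU})=+\infty$.*

Part 1 rests on the identity
$$1_A+1_B=1_{A\cap B}+1_{A\cup B}. \tag{1}$$
Mixing acts that are not comonotonic moves weight from some layers to others. Independence for such mixtures therefore imposes functional equations on the utility of the layers. We use the cardinality of a layer as its address, which makes the axiom anonymous. The resulting equations can simulate a machine, and they leave free one function on $[0,1]$. If the machine halts with $N$ marks, that function must be a polynomial of degree less than $N$. Otherwise it can be any Lipschitz function.

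Part 2 extends the negative result of Basu and Echenique for max-min utility, which is the case of certainty independence with $n\ge3$.

**Corollary 3.** *The following hold for anonymous ordinal relations.*

1. *For every computable $\varphi:\mathbb N\to\mathbb N$ and all sufficiently large $n$, some $R$ on $n$ states has $VC(\mathcal P_R)=n-1+\varphi(n)$.*
2. *The largest finite value of $VC(\mathcal P_R)$ on $n$ states eventually exceeds every computable function of $n$.*
3. *No algorithm decides from $(n,R)$ whether $\mathcal P_R$ is learnable. This remains true under the promise that $\mathcal P_R$ either equals $\mathcal P_{EU}$ or is not learnable.*

By Theorem 1, the first two statements also describe sample complexity at fixed small $\epsilon$ and $\delta$, up to constant factors.

## 4 Proofs

### 4.1 Measurability requirement

For Theorem 1 it suffices that the model be parametrized bijectively by an uncountable complete separable metric space, with utility jointly continuous in the act and the parameter [Basu and Echenique, 2018, Lemma 4].

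By our Lemma 4 below, each member of $\mathcal P_R$ is represented by its certainty equivalent, a 1-Lipschitz function that vanishes at zero. The conditions on this function are preserved by locally uniform limits, so these functions form a compact metrizable space. The space is uncountable because it contains all expectations. The same argument applies to $\mathcal P_R\cap\mathcal P_{MEU}$.

### 4.2 Technical lemmas

Let $W_R$ be the vector space of Lipschitz, positively homogeneous functions $w:X\to\mathbb R$ that vanish on constant acts and satisfy
$$w(x+y)=w(x)+w(y)\quad\text{whenever }xRy .$$
It contains the $(n-1)$-dimensional space of maps $x\mapsto p\cdot x$ with $\sum_\omega p(\omega)=0$.

**Lemma 4.** *A preference belongs to $\mathcal P_R$ if and only if it is represented by a monotone function $V(x)=\bar x+w(x)$ with $w\in W_R$. Moreover, $VC(\mathcal P_R)=\dim W_R$.*

*Proof.* Let $\succsim\ \in\mathcal P_R$. Taking $z$ constant in the axiom shows that $\succsim$ is invariant under $x\mapsto\lambda x+c$ for $\lambda\in(0,1)$. Inverses and compositions extend this to all $\lambda>0$. Non-triviality and monotonicity give one strictly ranked pair of constants, so by invariance a larger constant is always strictly better.

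By continuity, each $x$ has a unique certainty equivalent $V(x)$, and $V(\lambda x+c)=\lambda V(x)+c$. Since $V$ is monotone, it is 1-Lipschitz. If $xRz$, the axiom applied to $x\sim V(x)$ with $\lambda=1/2$ gives $V(x+z)=V(x)+V(z)$. Thus $V(x)-\bar x$ defines an element of $W_R$. The converse is immediate, because positive scaling preserves rankings.

Let $D\le\dim W_R$ be finite. There are acts $x_1,\dots,x_D$ for which $w\mapsto(w(x_j))_j$ maps $W_R$ onto $\mathbb R^D$. Choose $w$ with prescribed values $\pm1$ at these acts. If $x\ge y$, then $\bar x-\bar y\ge\|x-y\|/n$, so $\bar x+\eta w(x)$ is monotone for small $\eta>0$. Hence the pairs $(x_j,\bar x_j)$ are shattered.

Now take more than $\dim W_R$ pairs $(x_j,y_j)$. There is a nonzero vector $(\lambda_j)$ such that $\sum_j\lambda_j(V(x_j)-V(y_j))$ has the same value $\kappa$ for all $V$ in the model. After changing its sign if necessary, either $\kappa<0$, or $\kappa=0$ and some $\lambda_j<0$. In both cases the labeling "$x_j\succsim y_j$ exactly when $\lambda_j\ge0$" is impossible. ∎

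Let $H_a$ be the space of Lipschitz, positively homogeneous functions on $\mathbb R_+^a$. With the Lipschitz constant as norm, it is a Banach space.

A *program* is a map $\Psi:\mathbb R_+^a\to\mathbb R_+^b$ computed from its inputs and $0$ by a fixed finite sequence of operations $u+v$ and $(u-v)^+$. Its *size* is $a+b$ plus the number of operations. A program of size $S$ is positively homogeneous and has Lipschitz constant at most $2^S$. Programs can compute minima, since $\min(u,v)=(u-(u-v)^+)^+$.

A *system* consists of finitely many equations in unknowns $g_i\in H_{a_i}$, each of the form
$$\sum_h\pm\, g_{i_h}(\Psi_h(u))=0\quad\text{for all }u\in\mathbb R_+^a, \tag{2}$$
where the $\Psi_h$ are programs. Its size is the total size of its programs. Its solutions form a vector space.

**Lemma 5.** *From a counter machine $M$ with $\ell$ instructions one can compute a system, of size polynomial in $\ell$, whose solution space has dimension $\operatorname{out}(M)$.*

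*Proof.* Consider nonnegative vectors $v$ with a flag $q_i$ for each instruction, a register $r_h$ for each counter used, and three data coordinates $\alpha,\beta,\gamma$.

Define a program $T_0$ on these vectors. The new flags start at zero. Each instruction $i$ then makes the following contributions, all computed from the old values.

- If it increments counter $h$ and jumps to $i'$, it adds $q_i$ to flag $i'$ and to $r_h$.
- If it tests counter $h$, jumping to $i'$ on zero and to $i''$ otherwise, it adds $(q_i-r_h)^+$ to flag $i'$ and $\min(q_i,r_h)$ to flag $i''$. It also subtracts $q_i$ from $r_h$.
- If it prints and jumps to $i'$, it adds $q_i$ to flag $i'$ and $\min(\gamma,q_i)$ to $\alpha$.
- If it halts, it contributes nothing.

Subtractions are made after additions and are truncated at zero. Finally all flags and registers, but not the data coordinates, are doubled.

Define $T_1$ in the same way with two changes. Only print instructions contribute to the new flags, and they add $\min(\gamma,q_i)$ to $\beta$ instead of $\alpha$.

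Let $O(v)=(\min(\alpha,q),\min(\beta,q))$, where $q$ is the sum of the flags of the halting instructions. Let $I(\alpha,\beta,\gamma)$ be the vector with these data coordinates, with $q_1=\alpha+\beta+\gamma$, and with all other coordinates zero. Let $K=2^{S+2}$, where $S$ is the larger of the sizes of $T_0$ and $T_1$. By repeated doubling, $v\mapsto Kv$ is a program of polynomial size.

The system has two unknowns, $g\in H_2$ and $G$, and two equations:
$$G(Kv)=G(T_0v)-G(T_1v)+g(Ov), \tag{3}$$
$$G(I(\alpha,\beta,\gamma))=0. \tag{4}$$

We have $G(Kv)=KG(v)$, and the operator $G\mapsto(G\circ T_0-G\circ T_1)/K$ has norm at most $1/2$. So for each $g$, equation (3) has exactly one solution:
$$G(v)=\sum_{t\ge0}K^{-t-1}\sum_{e\in\{0,1\}^t}(-1)^{e_1+\dots+e_t}\,g(OT_{e_t}\cdots T_{e_1}v). \tag{5}$$
It remains to find the functions $g$ for which (4) holds.

Start from $I(\alpha,\beta,\gamma)$ and put $a=\alpha+\beta+\gamma$. Suppose that $T_1$ is applied only at printing steps. By induction, after $t$ steps of $M$ the flag of the current instruction is $2^ta$, the other flags are zero, and each register is $2^ta$ times its counter. Since $2^ta\ge\gamma$, each printing step adds exactly $\gamma$ to one of the first two data coordinates.

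If $T_1$ is applied at any other step, or either map is applied at a halting instruction, all flags become zero and stay zero. From then on $O$ vanishes.

If $M$ never halts, every term of (5) at $I(\alpha,\beta,\gamma)$ is therefore zero. Every $g$ is allowed, and the solution space is infinite-dimensional.

Suppose instead that $M$ reaches a halting instruction after $t$ steps, of which $N$ print. Only words of length $t$ contribute to (5). At that time the data coordinates are at most $\max(1,N)\,a\le2^ta$, so $O$ returns the first two unchanged. Thus (4) says that
$$\sum_{j=0}^N(-1)^j\binom Nj\,g\big(\alpha+(N-j)\gamma,\ \beta+j\gamma\big)=0\quad\text{for all }\alpha,\beta,\gamma\ge0 .$$
By homogeneity, this means that all $N$th finite differences of $\theta(r)=g(1-r,r)$ on $[0,1]$ vanish.

In that case $\theta$ agrees on each dyadic grid with a polynomial of degree less than $N$. The grids are nested, so these polynomials eventually coincide, and by continuity $\theta$ is that polynomial. For $N=0$ the conclusion is $\theta=0$.

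Conversely, any such polynomial has vanishing $N$th differences. The function $g(\alpha,\beta)=(\alpha+\beta)\,\theta(\beta/(\alpha+\beta))$, with $g(0)=0$, has bounded gradient and so lies in $H_2$. The dimension is therefore $N$. ∎

We next reduce to two very simple kinds of equation. A *local system* has unknowns $f_1,\dots,f_m\in H_k$, and we call the $k$ coordinates *columns*. For $1<j<k$, let $d_j$ be the vector with entries $1,-1,1$ in columns $j-1,j,j+1$ and zeros elsewhere. The following equations are allowed.

- A *flow equation* for $(i,j)$ requires $f_i(t+ud_j)=f_i(t)$ for all $t\in\mathbb R_+^k$ and $0\le u\le t_j$.
- A *matching equation* is given by sets $I_1,\dots,I_k\subseteq\{1,\dots,m\}$, each with at most two elements. It requires $\sum_if_i(u^i)=0$ for all $u\in\mathbb R_+^k$, where $u^i_j=u_j$ if $i\in I_j$ and $u^i_j=0$ otherwise. We say that column $j$ is *supplied* to the unknowns in $I_j$.

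**Lemma 6.** *From any system one can compute a local system with an isomorphic solution space, where $k$ and $m$ are polynomial in the size of the system.*

*Proof.* We define three kinds of maps of $\mathbb R_+^k$, called *gates*. The gate $Z_j$ sets column $j$ to zero. For $1<j<k$, put
$$S_jt=t+t_jd_j,\qquad Y_jt=t-\min(t_{j-1},t_{j+1})\,d_j .$$
These two points are the endpoints of the segment $(t+\mathbb Rd_j)\cap\mathbb R_+^k$. The first is its only point with column $j$ zero. The second is its only point with column $j-1$ or column $j+1$ zero.

*Step 1: composing an unknown with gates.* Let $f$ be an unknown and $\psi$ a gate. We can add an unknown $f'$ and local equations that hold exactly when $f'=-f\circ\psi$.

- For $Z_j$, use one matching equation. It supplies column $j$ to $f'$ alone, and every other column to both $f$ and $f'$.
- For $S_j$, use the flow equation for $f'$ at $j$, which says that $f'$ is constant on the segments above. Add the matching equation that supplies column $j$ to no unknown and every other column to both. It says that $f'=-f$ where $t_j=0$.
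- For $Y_j$, use the same flow equation and two such matching equations, one for $t_{j-1}=0$ and one for $t_{j+1}=0$.

Supplying every column to both unknowns gives $f'=-f$. By iteration, we can introduce $\pm f\circ\psi$ for any composition $\psi$ of gates. All the unknowns added are uniquely determined by $f$, and they place no restriction on $f$.

*Step 2: gates compute every program.* Store a list of values in some of the columns $2,\dots,k-1$, with at least one blank (zero) column between consecutive values. Erase all other columns.

Applying $S_j$ to a value and erasing one of the two copies moves the value one column to the left or right. So we can change the spacing of the list as we please. Given enough room, $S_j$ alone duplicates a value, and $Z_j$ deletes one.

Suppose that consecutive values $u,v$ occupy columns $j-1$ and $j+1$. Then $Y_j$ produces $((u-v)^+,\min(u,v),(v-u)^+)$, and we can keep any one of the three. Alternatively, $S_{j-1}$ and $S_{j+1}$, followed by two erasures, leave $u+v$ in column $j$. These operations also exchange consecutive values:
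$$(u,v)\to(u,u,v,v)\to(u,u+v,v)\to(u,u+v,u+v,v)\to(v,u).$$
Hence polynomially many gates evaluate any program, reading from and writing to prescribed even columns, provided that $k$ is a sufficiently large multiple of its size.

*Step 3: the equations.* Take $k$ to be a large multiple of the size of the system. Represent $g_i$ by $f_i(t)=g_i(t_2,t_4,\dots,t_{2a_i})$. To force $f_i$ to have this form, introduce $f'=-f_i\circ Z$, where $Z$ erases all the other columns, and impose $f_i+f'=0$.

For an equation (2), choose disjoint sets $J_h$ of even columns with $|J_h|=a_{i_h}$. By Steps 1 and 2, introduce distinct unknowns $f^h(t)=\pm g_{i_h}(t|_{J_h})$, with the signs in (2). Introduce $F=-\sum_hf^h$ by the matching equation that supplies every column to $F$, and the columns of $J_h$ also to $f^h$.

Let $\psi$ be a composition of gates that reads $u$ and writes each $\Psi_h(u)$ in $J_h$. Introduce $F\circ\psi$, and require it to vanish by supplying every column to it alone. This last requirement is (2). All auxiliary unknowns are determined linearly by the $g_i$, so the solution spaces are isomorphic. ∎

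The last lemma turns a local system into an axiom.

**Lemma 7.** *From a local system with $m$ unknowns in $H_k$ and solution space $\mathcal S$, and an integer $n\ge8km+4$, one can compute an anonymous ordinal relation $R$ on $n$ states with $\dim W_R=n-1+\dim\mathcal S$.*

*Proof.* Add the negative of each unknown as a new unknown. This leaves $\dim\mathcal S$ unchanged. Renaming $2m$ as $m$, we may assume that $n\ge4km+4$ and that every $f_i$ appears in an equation
$$f_i+f_{i'}=0,\qquad i'\ne i. \tag{6}$$

For $i\le m$ and $j\le k$, define
$$s_{ij}=4\big((j-1)m+i\big)+(j\bmod2).$$
Call an event *marked* if its cardinality is some $s_{ij}$, and in that case say that it belongs to *row* $i$. The numbers $s_{ij}$ lie in $[4,n-3]$ and are at least 3 apart. So an event is unmarked if its cardinality is $1$, $2$ or $n$, or differs from some $s_{ij}$ by 1 or 2. For an enumeration $\pi$ of the states, let $E^\pi_s$ consist of the first $s$ states.

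*The relation.* A *clause* is a pair of chains $(\mathcal C,\mathcal D)$. It relates every act in $X(\mathcal C)$ to every act in $X(\mathcal D)$, in both directions. Let $R$ consist of the pairs containing a constant act and the pairs related by the following clauses.

(a) Every $(\mathcal C,\mathcal D)$ such that $\mathcal C\cup\mathcal D$ is a chain and no row meets both $\mathcal C$ and $\mathcal D$.

(b) Every $(\{A\},\{B\})$ such that $A,B$ are disjoint and nonempty, and $A$, $B$ and $A\cup B$ are unmarked.

(c) For each flow equation $(i,j)$ and each $\pi$, the clause $(\{E_1,\dots,E_k\},\{B\})$, where
$$E_h=E^\pi_{s_{ih}},\qquad B=E_{j-1}\cup(E_{j+1}\setminus E_j).$$
Here $|B|=s_{ij}\pm2$, so $B$ is unmarked.

(d) For each matching equation and each $\pi$, the clause $(\{A_j\}_j,\{B_j\}_j)$ defined as follows, where $j$ ranges over the columns with $I_j\neq\emptyset$. If $I_j=\{i,i'\}$ with $i<i'$, put $L_j=E^\pi_{s_{ij}}$ and $U_j=E^\pi_{s_{i'j}}$. If $I_j=\{i\}$, put $L_j=E^\pi_{s_{ij}}$ and $U_j=E^\pi_{s_{ij}+2}$. Let $\omega_j$ be the first state of $U_j\setminus L_j$ under $\pi$, and set
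$$A_j=L_j\cup\{\omega_j\},\qquad B_j=U_j\setminus\{\omega_j\}.$$
These events are unmarked. Both families are chains, because $U_j\subset L_{j'}$ for $j<j'$.

The relation $R$ is ordinal. It is anonymous because the family of clauses is invariant under permutations of the states.

We record two consequences of (1). In a clause (c), let $x=\sum_ht_h1_{E_h}$, $y=b1_B$ and $u=\min(t_j,b)$. Then
$$x+y=\sum_h(t+ud_j)_h1_{E_h}+(b-u)1_B. \tag{7}$$
In a clause (d), let $x=\sum_ja_j1_{A_j}$, $y=\sum_jb_j1_{B_j}$ and $u_j=\min(a_j,b_j)$. Then
$$x+y=\sum_j\Big[u_j(1_{L_j}+1_{U_j})+(a_j-u_j)1_{A_j}+(b_j-u_j)1_{B_j}\Big]. \tag{8}$$
The only non-nested pairs of events in these formulas are $E_j,B$ in (7) and $A_j,B_j$ in (8). In each such pair at least one coefficient is zero. So (7) and (8) are the decompositions of $x+y$ into layers.

*Solutions give elements of $W_R$.* Let $\tau^i(x)\in\mathbb R_+^k$ have $j$th coordinate $\sum_{|A|=s_{ij}}t_A(x)$. For $f\in\mathcal S$, define
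$$w_f(x)=\sum_if_i(\tau^i(x)).$$
This function is Lipschitz, positively homogeneous and unchanged by adding constants. We check additivity for each kind of clause.

- In (a), $\tau^i(x+y)=\tau^i(x)+\tau^i(y)$, and for each $i$ one summand is zero.
- In (b), none of $x$, $y$ and $x+y$ has a marked layer.
- In (c), $w_f(y)=0$. By (7) and the flow equation, $w_f(x+y)=f_i(t+ud_j)=f_i(t)=w_f(x)$.
- In (d), $w_f(x)=w_f(y)=0$. By (8) and the matching equation, $w_f(x+y)=\sum_if_i(u^i)=0$.

Thus $(p,f)\mapsto p\cdot x+w_f(x)$ is a linear map from $\{p:\sum_\omega p(\omega)=0\}\times\mathcal S$ into $W_R$. It is injective: indicators of singletons recover $p$, and acts with layers only in row $i$ then recover $f_i$.

*Every element of $W_R$ arises in this way.* Let $w\in W_R$ and put $p(\omega)=w(1_{\{\omega\}})$. An unmarked event of cardinality $s\ge2$ splits into two nonempty unmarked events. Their cardinalities can be taken to be $s-1$ and $1$, unless $s-1$ is some $s_{ij}$, in which case we take $s-2$ and $2$. By (b) and induction, $w(1_A)=\sum_{\omega\in A}p(\omega)$ for every unmarked $A$. The case $A=\Omega$ gives $\sum_\omega p(\omega)=0$.

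Subtract $p\cdot x$ from $w$, so that $w(1_A)=0$ for all unmarked $A$. Repeated use of (a) now gives
$$w(x)=\sum_iw\Big(\sum_{A\text{ in row }i}t_A(x)1_A\Big). \tag{9}$$
For each enumeration $\pi$, define $f_i^\pi\in H_k$ by
$$f_i^\pi(t)=w\Big(\sum_jt_j1_{E^\pi_{s_{ij}}}\Big).$$
By (7), (8) and (9), additivity on the clauses (c) and (d) for $\pi$ says that $f^\pi$ solves the local system.

Suppose that $\pi'$ is obtained from $\pi$ by exchanging the states in positions $s$ and $s+1$. Only the initial segment of cardinality $s$ changes. So $f_i^\pi$ and $f_i^{\pi'}$ differ for at most one $i$. But (6) holds for both enumerations, so a difference at $i$ would force one at $i'$. Hence $f^\pi=f^{\pi'}$.

Such exchanges connect all enumerations, so every $f^\pi$ equals a single solution $f$. The layers of any act are initial segments of some enumeration. Therefore (9) gives $w=w_f$. ∎

### 4.3 Proof of Theorem 2

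#### 4.3.1 Proof of part 1

Apply Lemmas 5 and 6 to $M$. They give a local system whose solution space has dimension $\operatorname{out}(M)$, with $8km+4\le Q(\ell)$ for a fixed polynomial $Q$. For $n\ge Q(\ell)$, Lemma 7 gives $R$. None of these constructions requires running $M$. By Lemma 4,
$$VC(\mathcal P_R)=\dim W_R=n-1+\operatorname{out}(M).$$
If $\operatorname{out}(M)=0$, then $W_R$ contains only linear functions, so $\mathcal P_R=\mathcal P_{EU}$. ∎

#### 4.3.2 Proof of part 2

First, related acts are comonotonic. Indeed, if $x(\omega)>x(\omega')$ and $y(\omega)<y(\omega')$, then the Choquet functional $z\mapsto\min(z(\omega),z(\omega'))$ is not additive on $x,y$.

Let $V$ be the certainty equivalent of a preference in $\mathcal P_R\setminus\mathcal P_{CEU}$. The identity
$$V\Big(\sum_{A\in\mathcal C}t_A1_A\Big)=\sum_{A\in\mathcal C}t_AV(1_A)\quad\text{for all }t\ge0 \tag{10}$$
must fail for some chain $\mathcal C$. Choose a minimal such chain. By homogeneity, $|\mathcal C|\ge2$. We claim:

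($*$) If $xRy$ and every member of $\mathcal C$ is a layer of $x$ or of $y$, then one of the two acts has no layer in $\mathcal C$.

Otherwise $\mathcal C$ can be partitioned into nonempty chains $\mathcal C_1$ and $\mathcal C_2$, consisting of layers of $x$ and of $y$ respectively. Let $z_1\in X(\mathcal C_1)$ and $z_2\in X(\mathcal C_2)$. For $\eta>0$, the acts $z_1+\eta x$ and $z_2+\eta y$ rank the states as $x$ and $y$ do, so they are related. Letting $\eta\to0$ gives $V(z_1+z_2)=V(z_1)+V(z_2)$. By minimality, (10) holds for $\mathcal C_1$ and $\mathcal C_2$, and hence for $\mathcal C$. This contradiction proves ($*$).

Fix $A_0\in\mathcal C$. For $r=1,2,\dots$, define
$$w_r(z)=\min\Big(r\,t_{A_0}(z),\ \min_{A\in\mathcal C\setminus\{A_0\}}t_A(z)\Big).$$
To see that $w_r\in W_R$, let $xRy$, so that $t_A(x+y)=t_A(x)+t_A(y)$ for all $A$. If some member of $\mathcal C$ is a layer of neither act, then $w_r$ vanishes at $x$, $y$ and $x+y$. Otherwise ($*$) gives additivity.

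On acts with $t_{A_0}=u$ and $t_A=1$ for the other $A\in\mathcal C$, we have $w_r=\min(ru,1)$. These functions of $u$ have distinct kinks, so the $w_r$ are linearly independent.

Let $V_0$ be the Choquet functional of $\nu(A)=(|A|/n)^2$. It gives weight $(2s-1)/n^2$ to the $s$th highest payoff. Fix $D$, and for $\lambda\in[0,2]^D$ put
$$V_\lambda=V_0+\eta\sum_{r=1}^D\lambda_rw_r .$$
All the weights of $V_0$ are at least $1/n^2$. So every $V_\lambda$ is monotone if $\eta>0$ is small.

We check that $V_\lambda$ is also concave for small $\eta$. It is continuous and piecewise linear. On each cone where the states have a fixed order, the $t_A$ are linear, so $V_\lambda$ is concave there. At a generic point of a wall $z(\omega)=z(\omega')$ between two such cones, the gradient jumps by a multiple of $1_{\{\omega\}}-1_{\{\omega'\}}$. For $V_0$ the multiple has size $2/n^2$, in the concave direction. For the perturbation it is $O(\eta)$, uniformly in $\lambda$. Hence, for small $\eta$, $V_\lambda$ is concave along every generic line, and by continuity it is concave.

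So every $V_\lambda$ represents a preference in $\mathcal P_R\cap\mathcal P_{MEU}$. Choose acts $z_1,\dots,z_D$ for which the matrix $(w_r(z_j))$ is invertible, and let $c_j=V_{(1,\dots,1)}(z_j)$. As $\lambda$ varies near $(1,\dots,1)$, the vector $(V_\lambda(z_j)-c_j)_j$ covers a neighborhood of zero. The pairs $(z_j,c_j)$ are therefore shattered. Since $D$ is arbitrary, the VC dimension is infinite. ∎

### 4.4 Proof of Corollary 3

A machine with $O(\log n)$ instructions can build $n$ in a counter from its binary digits. It can then run a fixed machine for $\varphi$, print $\varphi(n)$ marks and halt. For large $n$ we have $Q(O(\log n))\le n$, so Theorem 2 gives statement 1. Statement 2 follows, because $n-1+\varphi(n)>\varphi(n)$.

For statement 3, take a machine with no print instructions and apply Theorem 2. If the machine halts, the resulting model is $\mathcal P_{EU}$. If it does not, the model has infinite VC dimension. An algorithm that distinguished these cases would solve the halting problem. ∎
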